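# Trading Time for Hybrid Noise Tolerance in Statistical Query Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distribution-free learning from examples that suffer both classification noise, at rate $\eta$, and malicious errors, at rate $\beta$. Decatur showed that a statistical query algorithm of tolerance $\tau$ withstands $\beta=\Theta(\tau(1-2\eta))$. We show that this rate can be exceeded for every such algorithm, and we determine the cost. If the algorithm makes $q$ queries, then for every $k\ge1$ we tolerate $\beta=k\tau(1-2\eta)$ with a factor $q^{O(k)}$ in the running time, until $\beta$ is within a constant factor of the information theoretic limit. A variant approaches the limit itself. We then prove that every black-box conversion needs time $q^{\Omega(k)}$, so the tradeoff is optimal up to the constant in the exponent. Finally, we extend the results to nasty noise and to agnostic learning.

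## 1 Introduction

A general method for making learning algorithms robust is valuable because it need not be reinvented for each concept class. Two questions arise about any such method: how much noise it tolerates, and how much more it could tolerate with more computation.

We study these questions in Valiant's PAC model [25]. Labels may be flipped at random, which is *classification noise* [1], and whole examples may be supplied by an adversary, which is *malicious error* [26]. Kearns [18] showed that algorithms written in the statistical query (SQ) model tolerate the first kind of noise, and Decatur [10] showed that they tolerate the second. Decatur [11] then combined the two in the *classification and malicious* error (CAM) model. His main theorem converts an SQ algorithm of tolerance $\tau$ into a CAM learner for every $\eta<1/2$ and $\beta=\Theta(\tau(1-2\eta))$.

Other work has improved the dependence of such bounds on the accuracy $\varepsilon$, by boosting and by relative error queries [2, 3, 23], and has extended SQ simulation to adaptive adversaries [6]. To our knowledge, $\Theta(\tau(1-2\eta))$ remains the best general guarantee in terms of $\tau$. The information theoretic limit is $\Theta(\varepsilon(1-2\eta))$, and $\tau$ is often smaller than $\varepsilon$ by a polynomial in the length of the examples. The optimality theorems of [11] hold that length fixed, so they leave this gap open.

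More is known for particular classes. For halfspaces with a margin, Long and Servedio [20] gain the square root of a logarithm by taking votes of random halfspaces. Polynomial approximation gives agnostic learners when the target has a margin over known features [16, 24]. Diakonikolas, Kane and Ren [12] combine polynomial approximation with guessing to trade time for accuracy on disjunctions. A general SQ algorithm, however, chooses its features in response to the distribution, and Patel [22] has shown that no small fixed set of features need represent its class.

We first show that a tradeoff nevertheless holds for every distribution-free SQ algorithm. If the algorithm makes $q$ queries, we tolerate
$$\beta=(1-2\eta)\cdot\min\{k\tau,\ \Omega(\varepsilon)\}$$
in time $(2q)^{O(k)}$ times a polynomial (Theorem 5). Thus polynomial time improves the rate of [11] by any constant factor, quasi-polynomial time by any polylogarithmic factor, and subexponential time by a polynomial factor, as long as the limit permits. The main step amplifies a one-sided margin $t$-fold using products of $O(t)$ queries, even though the queries change whenever the distribution is reweighted. The same method approaches the exact limit $\varepsilon(1-2\eta)/(1+\varepsilon)$ (Theorem 8).

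We next show that every black-box conversion needs time $q^{\Omega(k)}$ (Theorem 9). In particular, no such conversion gains more than a constant factor in polynomial time. This lower bound concerns general conversions, and particular classes may allow more.

Finally, we apply the method to other noise models. One consequence is that a class which is SQ learnable with $q$ queries of tolerance $\tau$ is agnostically learnable, to any constant excess error, in time $(2q)^{O(1/\tau)}$ times a polynomial.

## 2 Learning Models

Let $\mathcal F$ be a class of functions $f:X\to\{-1,+1\}$ on a finite domain. For a target $f$ and a distribution $D$, the error of a hypothesis $h:X\to\{-1,+1\}$ is $\mathrm{err}(h)=\Pr_{x\sim D}[h(x)\ne f(x)]$. A PAC learner must achieve error at most $\varepsilon$ with probability at least $1-\delta$, for every $f\in\mathcal F$ and every $D$. We write $P(g)$ for the mean of a function $g$ under a distribution $P$.

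The CAM oracle of [11] behaves as follows on each call, where $x$ is drawn from $D$:
$$EX^{\eta,\beta}_{\rm CAM}(f,D)=\begin{cases}\langle x,f(x)\rangle&\text{with probability }1-\eta-\beta,\\ \langle x,-f(x)\rangle&\text{with probability }\eta,\\ \text{the adversary's choice}&\text{with probability }\beta.\end{cases}$$
The learner knows a bound $\eta_b$ with $\eta\le\eta_b<1/2$.

A statistical query is a function $\chi:X\times\{-1,+1\}\to\{0,1\}$. An answer is *valid* if it is within $\tau$ of $\Pr_{x\sim D}[\chi(x,f(x))=1]$. A *$(q,\tau,\varepsilon_0)$-algorithm* for $\mathcal F$ makes at most $q\ge1$ queries. For every $f\in\mathcal F$, every $D$ and every oracle giving valid answers, it achieves error at most $\varepsilon_0$ with probability at least $2/3$. Our results use the requirement that it work for every $D$, and do not cover the distribution restricted algorithms also considered in [11].

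Throughout, $A$ is such an algorithm with $\varepsilon_0\le1/4$. We let $T$ bound its running time, the length of an example, and the description length of the circuits computing its queries and its hypothesis. By clocking and padding $A$, we may assume that it obeys these bounds and makes exactly $q$ queries even when the answers are invalid. We set
$$\gamma=\min\Big\{\frac{\tau}{12\varepsilon_0},\ \frac16\Big\},\qquad Q=8q+4 .$$

## 3 CAM Learning Beyond the Query Tolerance

We begin by restating the noise model and examining the limits of existing strategies. We then extract a one-sided margin from $A$ and amplify it. Finally, we build the learner and prove that its tradeoff is optimal.

### 3.1 Hybrid Noise as Replacement

Our learners draw their whole sample before doing anything else, which allows us to work in a stronger model. Draw $m$ independent examples $\langle x_i^0,y_i^0\rangle$ with classification noise of rate $\eta'<1/2$, and put $\rho=1-2\eta'$. An adversary inspects them and replaces some fraction $\hat\beta$. We call the result $\langle x_i,y_i\rangle_{i\le m}$ a *corrupted sample*.

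A sample from the CAM oracle is a corrupted sample in which $\eta'=\eta/(1-\beta)$ and each position is replaced independently with probability $\beta$. In that case
$$(1-\beta)\rho=1-2\eta-\beta. \tag{1}$$

### 3.2 Limits of Simple Strategies

The multiple-runs technique of Kearns and Li [19] gives a rate governed by the sample size of the learner, and [11] shows its limitations in the CAM model. Another strategy is to replace $A$ by an SQ algorithm of tolerance $k\tau$ and then simulate that algorithm. A standard example shows that this cannot give our result. We will use the following lemma again in Section 3.6.

**Lemma 1** *Let $V\subseteq X$ be a known set of at most $L$ points, where $L$ is a power of two. With $2L$ queries of tolerance $\tau$, one can label $V$ so that the mislabelled points have probability at most $2\tau\sqrt L$.*

**Proof:** Let $u$ be the vector $(D(x)f(x))_{x\in V}$, padded with zeros to length $L$. Two queries determine its inner product with a row of the $L\times L$ Hadamard matrix to within $2\tau$. Inverting the matrix gives $\hat u$ with $\|\hat u-u\|_2\le2\tau$. Label $x$ by the sign of $\hat u(x)$. The mislabelled points have probability at most $\|\hat u-u\|_1\le2\tau\sqrt L$. □

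The class of all functions on $L$ points therefore has a $(2L,1/(8\sqrt L),1/4)$-algorithm. Now consider an algorithm of tolerance $k/\sqrt L$, with $D$ uniform and $f$ random, and answer its queries as though the labels were fair coins. By Hoeffding's inequality, each answer is invalid with probability at most $2e^{-2k^2}$, and the hypothesis has error at most $1/4$ with probability at most $e^{-L/8}$. So a $k$-fold increase in tolerance can require $e^{\Omega(k^2)}$ queries, which exceeds $q^{O(k)}$ once $k$ is much larger than $\log q$.

### 3.3 Extracting Tests from a Statistical Query Algorithm

A *test* is a function $\chi(\cdot,+1)$, $\chi(\cdot,-1)$ or $\mathbf 1[h=+1]$, or the complement of one, where $\chi$ is a query and $h$ is a hypothesis that $A$ can produce. There are $2^{O(T)}$ tests.

Let $P$ be an explicitly given distribution with support $S$, and let $S_\sigma=\{x\in S:f(x)=\sigma\}$. The procedure $\mathrm{Draw}(P)$ uses no labels. It fixes $x_0\in S$, picks a uniform sign $b$, and sets $\lambda=4\varepsilon_0$. It runs $A$, answering each query $\chi$ with
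$$(1-\lambda)\chi(x_0,b)+\tfrac\lambda2\big(P(\chi(\cdot,+1))+P(\chi(\cdot,-1))\big),$$
rounded to within $\tau/2$. It returns a uniformly chosen one of the $4q+2$ tests of this run.

Answering queries as though the labels were random is a known device [7, 9], as is applying the minimax theorem to SQ algorithms [13, 14]. We need the following one-sided consequence.

**Lemma 2** *For every $f\in\mathcal F$ and every $P$, there are a sign $\sigma$ and a distribution $\nu$ on tests such that $\nu(g)\le Q\Pr[\mathrm{Draw}(P)=g]$ for all $g$, and*
$$\mathbb E_{g\sim\nu}[g(x)-P(g)]\ge\gamma\qquad\text{for every }x\in S_\sigma .$$

**Proof:** We may assume that $S_+$ and $S_-$ are both nonempty. Condition on $b=f(x_0)$, and let $\omega$ denote the coins of $A$. For a distribution $D'$, let $\mathrm{gap}_\omega(D')$ be the maximum of $D'(g)-P(g)$ over the tests of the run. These tests are closed under complement, so this is also the maximum absolute difference.

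Fix distributions $D_+$ on $S_+$ and $D_-$ on $S_-$. Let $D$ put weight $1-\lambda$ on $x_0$ and weight $\lambda/2$ on each of $D_+$ and $D_-$. Suppose that
$$\mathrm{gap}_\omega(D_+)+\mathrm{gap}_\omega(D_-)<3\gamma=\min\{\tau/\lambda,\ 1/2\}.$$
Then each unrounded answer is within $\tau/2$ of the true value under $D$, so every answer is valid. Yet the hypothesis has error at least
$$\tfrac\lambda2\big(1-D_+(h=+1)+D_-(h=+1)\big)>\lambda/4=\varepsilon_0 .$$
Consider the valid oracle that gives our answer when it is valid, and the true value otherwise. With coins $\omega$, the algorithm fails against this oracle. So the supposition holds with probability at most $1/3$, and
$$\mathbb E\,\mathrm{gap}_\omega(D_+)+\mathbb E\,\mathrm{gap}_\omega(D_-)\ge2\gamma .$$

Since $D_+$ and $D_-$ can be chosen separately, there is a sign $\sigma$ with $\mathbb E\,\mathrm{gap}_\omega(D_\sigma)\ge\gamma$ for every $D_\sigma$. Apply the minimax theorem to the finite game in which one player picks $x\in S_\sigma$ and the other picks one test of the run for each $\omega$. We obtain a randomized selection rule with $\mathbb E[g(x)-P(g)]\ge\gamma$ on all of $S_\sigma$. Let $\nu$ be the law of the selected test. Given $\omega$, the procedure picks the right $b$ and any specified test of the run with probability at least $1/Q$. This gives the bound on $\nu$. □

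### 3.4 Amplifying the Margin

The procedure $\mathrm{Conj}(P,t,d)$ returns a conjunction of at most $t+d$ tests, again without using labels.

1. Set $P_0=P$. For $i=1,\dots,t$, draw $g_i$ from $\mathrm{Draw}(P_{i-1})$ and set
$$w_i=1+\frac{g_i-P_{i-1}(g_i)}8,\qquad P_i=w_iP_{i-1}.$$
2. Choose uniformly a set $J\subseteq\{1,\dots,t\}$ and a vector $\ell$ of $t$ nonnegative integers with sum at most $d$.
3. For each $i$, draw $\ell_i$ further tests independently from $\mathrm{Draw}(P_{i-1})$. Return the product of these tests and the $g_i$ with $i\in J$.

Each $P_i$ is a probability distribution with support $S$. Keeping the weights as exact fractions costs at most a factor $2^{O(t)}$ in time.

Let $\pi$ be the law of the output. We call a function $H$ on $X$ *$\Lambda$-represented* if $H=\sum_C\pi(C)a(C)\,C$ with $|a(C)|\le\Lambda$ for every conjunction $C$. We always take $\Lambda\ge1$. The functions $H$ below are used only in the analysis.

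**Lemma 3** *The following hold for all $f\in\mathcal F$ and all $P$, with $d$ and $\Lambda$ independent of $f$ and $P$.*

*(a) Let $1\le t\le1/\gamma$, $d=41t$ and $\Gamma=2^{-11}t\gamma$. There are a sign $\sigma$ and a $\Lambda$-represented $H:X\to[-1,1]$, with $\Lambda=(2q)^{O(t)}$, such that $H\ge0$ on $S_\sigma$ and $P(H)\le-\Gamma$.*

*(b) Let $0<\xi<1/2$ and $t=\lceil(16/\gamma)\ln(1/\xi)\rceil$. For some $d=O(t\log(1/\xi))$ there is a $\Lambda$-represented $H:X\to[-1,1]$, with $\Lambda=(2q)^{O(d)}$, such that $P(|f-H|)\le8\xi$.*

We first construct three polynomials. The *norm* of a polynomial is the sum of the absolute values of its coefficients. It is submultiplicative.

**Lemma 4** *Let $t\ge1$, and let $r$ be the odd member of $\{t,t+1\}$.*

*(i) There is a polynomial $G(z_1,\dots,z_t)$ of degree at most $5t$ and norm at most $16^t$ with the following property. If all $|z_i|\le1/4$, then $G\cdot\prod_i(1+z_i)=1-u$, where $0\le u\le\min\{2^{-t},\frac12\sum_iz_i^2\}$.*

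*(ii) There is a polynomial $\phi$ of degree at most $18t$ with $\phi\ge0$ on $[0,t]$, such that $|\phi(a)|\le64$ and $\phi(a)+\phi(a')\le\max\{a+a',-2\}$ for all $a,a'\in[-t,t]$. As a polynomial in $a/r$, it has norm $2^{O(t)}$.*

*(iii) For $0<\xi<1/2$ there is a polynomial $U$ of degree $O(t\log(1/\xi))$ with $|U|\le1$ on $[-t,t]$, such that $|U(a)-\mathrm{sign}(a)|\le\xi$ for $1\le|a|\le t$. As a polynomial in $a/r$, it has norm $2^{O(t\log(1/\xi))}$.*

**Proof:** (i) Take
$$G=\prod_i(1-z_i)\sum_{j_1+\dots+j_t\le2t}\ \prod_iz_i^{2j_i}.$$
The degree and norm are as claimed. Let $N_1,\dots,N_t$ be independent, with $\Pr[N_i=j]=(1-z_i^2)z_i^{2j}$ for $j\ge0$. Then $u=\Pr[\sum_iN_i\ge2t+1]$. We have $\mathbb EN_i\le\frac{16}{15}z_i^2$ and $\mathbb E\,4^{N_i}\le4/3$. Markov's inequality, applied to $\sum_iN_i$ and to $4^{\sum_iN_i}$, gives the two bounds.

(ii) Let $\mathsf T_r$ be the Chebyshev polynomial of degree $r$, whose norm is at most $3^r$. Define
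$$\psi(a)=\int_0^a\Big(\frac{\mathsf T_r(v/r)}v\Big)^2dv .$$
This is an odd nondecreasing polynomial of degree $2r-1$, and its norm as a polynomial in $a/r$ is at most $9^r$.

For $v=r\sin\vartheta$, the integrand equals $(\sin r\vartheta/(r\sin\vartheta))^2$, which is at most $\min\{1,v^{-2}\}$. Hence $0\le\psi(a)\le\min\{a,2\}$ on $[0,r]$. For $0\le v\le1$ we have $v\le r\arcsin(v/r)\le\pi/2$, so the integrand is at least $(\sin v/v)^2\ge1-v^2/3$. Hence $\psi(a)\ge a-a^3/9$ on $[0,1]$, and $\psi\ge8/9$ on $[1,r]$.

Let $\phi=\psi\cdot(1-\psi/2)^5$. The degree and norm bounds follow, and $|\phi|\le64$ on $[-t,t]$. For $0\le a\le t$ we have $0\le\phi(a)\le\min\{a,2\}$, and
$$-\phi(-a)=\psi(a)\Big(1+\frac{\psi(a)}2\Big)^5\ge\begin{cases}a(1-a/9)(1+4a/9)\ge a&\text{if }a\le1,\\ (8/9)(13/9)^5>4&\text{if }a\ge1.\end{cases}$$
So on $[-t,t]$ we have $\phi\le2$, and at each point either $\phi(a)\le a$ or $\phi(a)\le-4$. This proves the inequality.

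(iii) Let $U(a)$ be the expected majority of an odd number $j=O(\log(1/\xi))$ of independent signs, each of mean $\psi(a)/2$. This is a polynomial in $\psi(a)/2$ of degree at most $j$ and norm at most $2^j$. Since $|\psi(a)/2|\ge4/9$ for $|a|\ge1$, Hoeffding's inequality gives the approximation. □

**Proof of Lemma 3:** Consider the *guided walk*, which follows Step 1 but draws $g_i$ from $\nu_i$. Here $(\sigma_i,\nu_i)$ is given by Lemma 2 for $P_{i-1}$. In this proof, $\mathbb E$ is expectation over the guided walk. Define functions on $X$ by
$$Y_i=\sum_g\nu_i(g)\,g,\qquad z_i=\frac{Y_i-P_{i-1}(Y_i)-\gamma}{8+\gamma},\qquad w=\prod_iw_i,\qquad W=\prod_i(1+z_i).$$
Then $|z_i|\le1/4$ on $X$, and $z_i\ge0$ on $S_{\sigma_i}$.

The function $z_i$ is determined by $g_1,\dots,g_{i-1}$. Given these, the mean of $w_i(x)$ is $(1+\gamma/8)(1+z_i(x))$. With $\kappa=(1+\gamma/8)^t$, we therefore have
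$$\mathbb E\Big[\frac{w(x)}{W(x)}\Big]=\kappa\ \text{ for every }x\in X,\qquad P(w)=1\ \text{ on every path}. \tag{2}$$
The first identity will keep $H$ bounded, although $w$ itself can be exponentially large. The difference between $\kappa$ and $1$ will supply the margin.

*Representation.* Let $p$ be a polynomial of degree at most $d$ and norm at most $N$, whose coefficients may depend on the path. We claim that $\mathbb E[w\,p(z_1,\dots,z_t)]$ is $(4Q)^{t+d}N$-represented.

Each $z_i$ is an affine function of $Y_i$ of norm at most $1$. Each $w_i$ is affine in $g_i$, with both coefficients in $[0,1]$. So $w\,p(z)$ is a sum over the pairs $(J,\ell)$ of Step 2 of the terms $\prod_{i\in J}g_i\prod_iY_i^{\ell_i}$, with coefficients of absolute value at most $N$. The power $Y_i^{\ell_i}$ is the expected product of $\ell_i$ independent draws from $\nu_i$. There are at most $4^{t+d}$ pairs $(J,\ell)$. For each pair, the at most $t+d$ guided draws have joint density at most $Q^{t+d}$ with respect to the draws made by $\mathrm{Conj}$. Collecting the terms for each conjunction proves the claim.

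*Separating the two signs.* Put
$$\alpha_\sigma=\sum_{i:\,\sigma_i=\sigma}(z_i-2z_i^2).$$
Then $|\alpha_+|+|\alpha_-|\le t$. The polynomials $\alpha_\sigma/r$ and $(\alpha_+-\alpha_-)/r$ have norm at most $3$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/4$,
$$\alpha_\sigma\ge0\ \text{ on }S_\sigma,\qquad \alpha_++\alpha_-\le\ln W-\sum_iz_i^2 . \tag{3}$$

*Part (a).* Define
$$H_\sigma=\mathbb E[w\,G\,\phi(\alpha_\sigma)]=\mathbb E\Big[\frac wW(1-u)\phi(\alpha_\sigma)\Big].$$
The polynomial $G\phi(\alpha_\sigma)$ has degree at most $41t$ and norm $2^{O(t)}$, so $H_\sigma$ is $(2q)^{O(t)}$-represented. By (3), $H_\sigma\ge0$ on $S_\sigma$. By (2), $|H_\sigma|\le64\kappa\le128$ on $X$.

Let $\Psi=\phi(\alpha_+)+\phi(\alpha_-)$. We show that $(1-u)\Psi\le W-1$ at every point. If $\Psi\le-2$, the left side is at most $-1$, because $u\le1/2$. Otherwise, Lemma 4 and (3) give
$$(1-u)\Psi\le\Psi+2u\le\alpha_++\alpha_-+\sum_iz_i^2\le\ln W\le W-1 .$$
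Multiplying by $w/W$ and using both identities in (2), we obtain
$$P(H_+)+P(H_-)\le1-\kappa\le-t\gamma/8 .$$
Take $H=H_\sigma/128$ for the sign with the smaller mean.

*Part (b).* Now $\kappa\ge1/\xi$ and $u\le\xi$. Define
$$H=\kappa^{-1}\,\mathbb E[w\,G\,U(\alpha_+-\alpha_-)].$$
It is represented as claimed, and $|H|\le1$ by (2).

Give the pair $(x,\text{path})$ the weight $P(x)\Pr[\text{path}]\,w(x)/(\kappa W(x))$. By (2), this is a probability measure whose marginal on $x$ is $P$, and under which $W$ has mean $1/\kappa\le\xi$. Thus $W\le1/3$ except with probability $3\xi$. When $W\le1/3$, (3) gives
$$f(x)(\alpha_+-\alpha_-)=2\alpha_{f(x)}-(\alpha_++\alpha_-)\ge1,$$
and so $|f(x)-(1-u)U(\alpha_+-\alpha_-)|\le2\xi$. Under this measure, $H(x)$ is the conditional mean of $(1-u)U(\alpha_+-\alpha_-)$ given $x$. Hence $P(|f-H|)\le2\xi+2\cdot3\xi$. □

### 3.5 Using the Amplified Margin for Improved CAM Learning

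**Theorem 5** *There is an absolute constant $c>0$ with the following property. Given a $(q,\tau,\varepsilon_0)$-algorithm for $\mathcal F$ with $\varepsilon_0\le1/4$, and any $k\ge1$ and $\varepsilon\in(0,1)$, one can PAC learn $\mathcal F$ to error $\varepsilon$ with CAM for all $\eta\le\eta_b<1/2$ and*
$$\beta\le(1-2\eta)\,\varepsilon\,\min\{k\tau/\varepsilon_0,\ c\}.$$
*The time and sample size are $(2q)^{O(k)}\,\mathrm{poly}\big(T,\frac1\tau,\frac1\varepsilon,\frac1{1-2\eta_b},\log\frac1\delta\big)$.*

**Note:** The setting of [11, Theorem 3] is $\varepsilon_0=\varepsilon$. There our condition reads $\beta\le(1-2\eta)\min\{k\tau,c\varepsilon\}$, and the earlier rate corresponds to constant $k$.

**Note:** It suffices to run $A$ at $\varepsilon_0=1/4$. The tolerable rate is then linear in $\varepsilon$, as it is for smooth boosting [23].

The learner partitions the domain until no conjunction is noticeably correlated with the labels inside a cell. This split-and-merge method is due to Mansour and McAllester [21]. It was applied to classification noise in [17] and to covariances within cells in [15]. We include the analysis that we need.

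Write $\hat{\mathbb E}$ for the average over the sample. For a set $B\subseteq X$, let $\mu_B=\hat{\mathbb E}[\mathbf 1_B]$. Let $P_B$ and $\bar y_B$ be the empirical distribution of points and the mean label in $B$. Define
$$v_B(C)=\big|\hat{\mathbb E}[(y-\bar y_B)\,C\,\mathbf 1_B]\big|,\qquad \bar v_B=\mathbb E_{C\sim\mathrm{Conj}(P_B,t,d)}\,v_B(C).$$
If $\mu_B=0$, we take $\bar y_B=\bar v_B=0$ and do not split $B$. If $H$ is $\Lambda$-represented with respect to $P_B$, then
$$\big|\hat{\mathbb E}[(y-\bar y_B)H\mathbf 1_B]\big|\le\Lambda\bar v_B. \tag{4}$$

**Lemma 6** *Given any sample and $\theta\in(0,1)$, one can find a partition of $X$ into at most $K=\lceil2/\theta\rceil$ cells such that $\sum_B\bar v_B\le2\theta$ with probability at least $1-\delta/3$. The partition is computed by a branching program of width $K$ and length at most $2/\theta^2$, whose nodes evaluate conjunctions of at most $t+d$ tests. The time is $\mathrm{poly}(2^t,d,T,m,1/\tau,1/\theta,\log(1/\delta))$.*

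**Proof:** Start with the single cell $X$. In each round and each cell $B$, call $\mathrm{Conj}(P_B,t,d)$ a total of $O(\theta^{-1}\log(2/(\theta\delta)))$ times, and keep the output $C_B$ with the largest $v_B$. If $\sum_Bv_B(C_B)\le\theta$, stop. Otherwise split each $B$ according to $C_B$. Then divide $[-1,1]$ into $K$ equal intervals, and merge the cells whose mean labels lie in the same interval.

Consider the potential $\sum_B\mu_B\bar y_B^2\in[0,1]$. By the Cauchy–Schwarz inequality, splitting raises it by at least
$$\sum_B\frac{v_B(C_B)^2}{\mu_B}\ge\Big(\sum_Bv_B(C_B)\Big)^2>\theta^2 .$$
Merging lowers it by at most $\theta^2/4$. So at most $2/\theta^2$ rounds perform a split.

Since $0\le v_B\le\mu_B$, each call has $v_B(C)\ge\bar v_B-\theta\mu_B$ with probability at least $\theta$. With probability at least $1-\delta/3$, every $C_B$ in every round satisfies this inequality. The stopping rule then gives the claim. □

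The learner outputs the hypothesis $h$ that equals $\mathrm{sign}(\bar y_B)$ on each cell $B$, with $\mathrm{sign}(0)=+1$.

**Lemma 7** *Take $t,d,\Lambda,\Gamma$ as in Lemma 3(a). On a corrupted sample of sufficiently large size $m=\mathrm{poly}(t,T,1/\theta,\log(1/\delta))$, with probability at least $1-2\delta/3$,*
$$\mathrm{err}(h)\le\frac{4\Lambda\theta+9\hat\beta}{\rho\,\Gamma}.$$

**Proof:** Let $\zeta=\theta/K$. A branching program as in Lemma 6, together with a labelling of its cells and one further conjunction, is described by $\mathrm{poly}(t,d,T,1/\theta)$ bits. By Hoeffding's inequality and a union bound, the following two conditions hold with probability at least $1-\delta/3$. They concern only the sample before replacement.

*Condition 1:* For every possible cell $B$ and every conjunction $C$ of at most $t+d$ tests, including the empty conjunction,
$$\Big|\frac1m\sum_i\big(y_i^0-\rho f(x_i^0)\big)\,C(x_i^0)\,\mathbf 1_B(x_i^0)\Big|\le\zeta .$$

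*Condition 2:* For every possible $h$, the fraction of the points $x_i^0$ on which $h\ne f$ is within $\theta$ of $\mathrm{err}(h)$.

Assume both conditions and the conclusion of Lemma 6. Let $m\beta_B$ be the number of removed examples in $B$ plus the number of inserted examples in $B$, so that $\sum_B\beta_B=2\hat\beta$. Suppose that $F:X\to[-1,1]$ is a combination of such conjunctions whose coefficients have absolute sum at most $N$. Since $|y-\rho f|\le2$, Condition 1 gives
$$\big|\hat{\mathbb E}[(y-\rho f)F\mathbf 1_B]\big|\le N\zeta+2\beta_B. \tag{5}$$
The factor $N$ multiplies only the sampling error, and not the adversary's contribution.

Fix a cell with $\mu_B>0$, and let $n_B=\min_\sigma\hat{\mathbb E}[\mathbf 1_{f=\sigma}\mathbf 1_B]$. Take $H$ and $\sigma$ from Lemma 3(a) for $P_B$, and let $\tilde H=H-P_B(H)$. Then $\hat{\mathbb E}[\tilde H\mathbf 1_B]=0$, and $\tilde H\ge\Gamma$ at the sample points of $B$ where $f=\sigma$. Therefore
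$$\sigma\,\hat{\mathbb E}[f\tilde H\mathbf 1_B]=2\,\hat{\mathbb E}[\mathbf 1_{f=\sigma}\tilde H\mathbf 1_B]\ge2\Gamma n_B .$$
On the other hand, $\hat{\mathbb E}[y\tilde H\mathbf 1_B]=\hat{\mathbb E}[(y-\bar y_B)H\mathbf 1_B]$. We apply (4), and then (5) with $F=\tilde H/2$ and $N=\Lambda$, to get
$$2\rho\Gamma n_B\le\Lambda\bar v_B+2\Lambda\zeta+4\beta_B .$$
Summing over the cells gives $\sum_Bn_B\le(2\Lambda\theta+4\hat\beta)/(\rho\Gamma)$.

If $h$ takes a majority value of $f$ on the sample points of $B$, its empirical disagreement with $f$ in $B$ is $n_B$. Otherwise the disagreement is $n_B+|\hat{\mathbb E}[f\mathbf 1_B]|$. In that case $\hat{\mathbb E}[f\mathbf 1_B]\cdot\hat{\mathbb E}[y\mathbf 1_B]\le0$, so (5) with $F=1$ gives $\rho\,|\hat{\mathbb E}[f\mathbf 1_B]|\le\zeta+2\beta_B$.

Returning to the original points costs at most $\hat\beta$, and Condition 2 costs at most $\theta$. Thus
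$$\mathrm{err}(h)\le\frac{2\Lambda\theta+4\hat\beta}{\rho\Gamma}+\frac{\theta+4\hat\beta}\rho+\hat\beta+\theta\le\frac{4\Lambda\theta+9\hat\beta}{\rho\Gamma}.\qquad\square$$

**Proof of Theorem 5:** Let $c=2^{-20}$ and $t=\min\{\lfloor1/\gamma\rfloor,\lceil2^{23}k\rceil\}$. If $t=\lfloor1/\gamma\rfloor$, then $t\gamma\ge1/2$. Otherwise $\gamma=\tau/(12\varepsilon_0)$, and $t\gamma\ge2^{19}k\tau/\varepsilon_0$. In both cases,
$$\beta\le2^{-19}(1-2\eta)\,\varepsilon\,t\gamma=2^{-8}(1-2\eta)\,\varepsilon\,\Gamma .$$
By (1), $\rho\ge(1-2\eta)/2$.

Run the learner with $\theta=\varepsilon(1-2\eta_b)\Gamma/(52\Lambda)$. With probability at least $1-\delta/3$ we have $\hat\beta\le\beta+\theta$. Lemma 7 then gives
$$\mathrm{err}(h)\le\frac{13\Lambda\theta+9\beta}{\rho\Gamma}\le\frac\varepsilon2+\frac{18\,\varepsilon}{256}<\varepsilon .$$
Since $\Lambda=(2q)^{O(k)}$, the time and sample size are as stated. □

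With more time, the constant $c$ can be replaced by the best possible one.

**Theorem 8** *Given a $(q,\tau,\varepsilon_0)$-algorithm for $\mathcal F$ with $\varepsilon_0\le1/4$, and $0<\Delta<1/2$, one can PAC learn $\mathcal F$ to error $\varepsilon$ with CAM whenever*
$$\beta\le\frac{\varepsilon(1-2\eta)}{1+\varepsilon}-\Delta .$$
*The time is $(2q)^{O((1+\varepsilon_0/\tau)\log^2(1/\Delta))}\,\mathrm{poly}(T,1/\tau,\log(1/\delta))$.*

**Note:** The threshold is exact, by the two-point argument of [19]. Suppose that two concepts agree at one point and differ at another, and give the second point probability $\varepsilon'>\varepsilon$. The adversary makes the concepts indistinguishable by spending $\varepsilon'|1-2\eta-\beta|$ to balance the labels there. This is affordable for some $\varepsilon'$ when $\beta>\varepsilon(1-2\eta)/(1+\varepsilon)$. Randomized hypotheses, which we do not allow, obey a different limit [4].

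**Proof:** Use the parameters of Lemma 3(b) with $\xi=\Delta/10$, and run the learner with $\theta=\xi/(2\Lambda)$. In each cell, replace $f$ by its approximation $H$ and apply (4). This gives
$$\sum_B\hat{\mathbb E}[(y-\bar y_B)f\mathbf 1_B]\le16\xi+2\Lambda\theta=17\xi .$$
Also $\sum_B\bar y_B\,\hat{\mathbb E}[f\mathbf 1_B]\le\sum_B\mu_B|\bar y_B|=\hat{\mathbb E}[yh]$. So on any sample for which Lemma 6 succeeds,
$$\hat{\mathbb E}[y(f-h)]\le17\xi\qquad\text{for every }f\in\mathcal F. \tag{6}$$

Now let $f$ be the target. For a fixed $h$, the non-malicious examples contribute $2(1-2\eta-\beta)\,\mathrm{err}(h)$ to the left side in expectation. By the union bound used in Lemma 7, with probability at least $1-\delta/3$ their contribution is within $\xi$ of this value for every possible $h$. With probability at least $1-\delta/3$, the malicious examples contribute at least $-2(\beta+\xi)$. Hence
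$$(1-2\eta-\beta)\,\mathrm{err}(h)\le\beta+10\xi=\beta+\Delta\le\varepsilon(1-2\eta-\beta).\qquad\square$$

### 3.6 Optimality of the Tradeoff

A conversion is *black-box* if it uses $A$ only by running it and evaluating its queries and hypotheses. Such a conversion remains correct when $A$ and its circuits have access to an oracle. Our conversion is black-box, as is that of [11].

The construction below lets the adversary hide the key to a random function. Blanc, Huang, Malkin and Servedio [5] use this idea for a fixed distribution. Here we must also make the class SQ learnable under every distribution.

**Theorem 9** *Let $b$ and $1/p$ be powers of two with $16\ln(eb)\le1/p\le b$. Let $k$ be an integer with $1\le k\le1/(32p)$, let $\varepsilon\le1/8$, and put $\tau=\varepsilon p/8$ and $q=b^5$. There is a family of oracles, each defining a class, with the following properties.*

*(a) A single oracle algorithm is a $(q,\tau,\varepsilon)$-algorithm for each of the classes, and runs in time $\mathrm{poly}(q,\log(1/\varepsilon))$.*

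*(b) Let $\eta<1/2$ and $\beta=256\,k\tau(1-2\eta)$. Any oracle algorithm that learns each of the classes with CAM, to error $\varepsilon$ with probability $2/3$, needs worst-case time at least $q^{k/5}/72$. This time includes one evaluation of its hypothesis.*

**Note:** In this range of parameters, Theorems 5 and 9 show that the black-box cost of the rate $k\tau(1-2\eta)$ is $q^{\Theta(k)}$, up to fixed polynomial factors. This holds for every $\eta$, and for every $k$ up to a constant multiple of $\varepsilon/\tau$.

**Proof:** Let $n=2k\log_2b$, $M=16n/p$, $L=1/p^2$ and $X=\{0,1\}^n\cup\{\bot\}$. Take the complete $b$-ary tree of depth $k$. Give each non-root node $v$ a set $B_v\subseteq\{0,1\}^n$, which contains each point independently with probability $p$.

Call a set $Z$ of non-root nodes *rooted* if the parent of each member is in $Z$ or is the root. For a rooted set of size $M$, let $V_Z$ consist of the points of $\{0,1\}^n$ that lie in fewer than $Mp/2$ of the sets $B_v$ with $v\in Z$. We require that

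1. $|B_v|\le2p\,2^n$ for every $v$;
2. $|V_Z|\le L$ for every rooted $Z$ of size $M$.

By the Chernoff bound, the first requirement fails with probability at most $2b^ke^{-p2^n/3}\le2b^ke^{-b^k/3}<1/2$. A breadth-first encoding shows that there are at most $\binom{Mb}M\le(eb)^M$ rooted sets of size $M$. So the second fails with probability at most
$$(eb)^M\,2^{nL}\,e^{-LMp/8}\le(2/e)^{nL}<1/2,$$
where we used $LMp/16=nL\ge M\ln(eb)$. Fix sets meeting both requirements.

The oracle has two parts. The fixed part decides membership in each $B_v$ and lists each $V_Z$. The variable part is an arbitrary table of signs $R(s,x)$, indexed by leaves $s$ and points $x\in\{0,1\}^n$. Let $U_s$ be the union of the sets $B_v$ on the path to $s$. The class consists of the functions
$$f_s(x)=\begin{cases}+1&\text{if }x\in U_s\text{ or }x=\bot,\\ R(s,x)&\text{otherwise.}\end{cases}$$

*Part (a).* To examine a node $v$, ask for the probability of a negative example in $B_v$, and accept $v$ if the answer is at most $\tau$. Examine the children of the root and of accepted nodes, until none remain or $M$ nodes have been accepted. A node on the target's path is accepted whenever it is examined.

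If fewer than $M$ nodes are accepted, the target's leaf is among them. Query the error of $f_s$ for each accepted leaf $s$, and output one whose answer is at most $\tau$. Its error is at most $2\tau\le\varepsilon$.

Otherwise the accepted nodes form a rooted set $Z$ of size $M$. For each $v\in Z$, the negative examples in $B_v$ have probability at most $2\tau$. So the negative examples outside $V_Z$ have probability at most $2\tau M/(Mp/2)=\varepsilon/2$. Predict $+1$ outside $V_Z$, and label $V_Z$ by Lemma 1. This adds error at most $2\tau\sqrt L=\varepsilon/4$.

Since $M\le b^3$, the number of queries is at most $Mb+M+2L\le b^5$.

*Part (b).* Let $D_0$ put weight $1-8\varepsilon$ on $\bot$ and spread the rest uniformly over $\{0,1\}^n$. Let $r_s=R(s,\cdot)$, with $r_s(\bot)=+1$. Since $\beta=32\varepsilon kp(1-2\eta)<1-2\eta$, the rate $\eta'=\eta/(1-\beta)$ is less than $1/2$. Let $\mathcal N_s$ be the law of $x\sim D_0$, labelled by $r_s$ with classification noise $\eta'$. We show that the adversary can make the examples for $f_s$ follow $\mathcal N_s$ exactly.

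The set $E=\{f_s\ne r_s\}$ lies in $U_s$, so $D_0(E)\le16\varepsilon kp$. Let the measure $D'$ equal $D_0$ outside $E$ and $\frac{\eta'}{1-\eta'}D_0$ on $E$. Its total weight is $1-\beta_0$, where
$$\beta_0=D_0(E)\,\frac{1-2\eta'}{1-\eta'}\le\beta .$$
Take the target distribution to be $D=D'/(1-\beta_0)$.

Label $D'$ by $f_s$ with noise $\eta'$. Outside $E$, the result agrees with $\mathcal N_s$. At $x\in E$, it gives the label $-r_s(x)$ weight $\eta'D_0(x)$, and the label $r_s(x)$ weight $\frac{\eta'^2}{1-\eta'}D_0(x)\le(1-\eta')D_0(x)$. Since $(1-\beta)D\le D'$, the non-malicious part of the CAM oracle is pointwise at most $\mathcal N_s$. The adversary supplies the difference, which has weight $\beta$.

Now choose $s$ and $R$ uniformly. Run a learner with time bound $N$ on examples from $\mathcal N_s$, and evaluate its hypothesis $h$ at a uniform $x\in\{0,1\}^n$. Compare this with the experiment that keeps the same examples but replaces row $s$ of the oracle by fresh random signs. The two runs agree until row $s$ is read.

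In the second experiment the run is independent of $s$, so it reads that row with probability at most $2N/b^k$. In that experiment $h(x)$ is also independent of $r_s(x)$, unless $x$ occurs in the sample. So in the real experiment, $a=\Pr_x[h(x)\ne r_s(x)]$ satisfies
$$\mathbb E\,a\ge\frac12-\frac{2N}{b^k}-\frac N{2^n}\ge\frac12-\frac{3N}{b^k}.$$

Since $D\ge D_0$ outside $E$, we have $\mathrm{err}(h)\ge8\varepsilon(a-2kp)$. Success therefore implies $a\le3/16$. Success with probability $2/3$ implies $\mathbb E\,a\le\frac23\cdot\frac3{16}+\frac13=\frac{11}{24}$. Hence $N\ge b^k/72$. □

## 4 Other Noise Models

Lemma 7 allows the adversary to see the sample before choosing which examples to replace. It therefore covers classification noise followed by *nasty noise* [8], in which any fraction $\hat\beta\le\beta$ of the sample may be replaced.

The results also apply to *agnostic learning*. There, examples come from an arbitrary distribution on $X\times\{-1,+1\}$, and error is measured against their labels. We write $\mathrm{opt}$ for the least error of a member of $\mathcal F$.

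**Corollary 10** *Suppose that $\mathcal F$ has a $(q,\tau,1/4)$-algorithm with $\tau\le1/2$, and let $t$ be an integer with $1\le t\le3/\tau$. Up to the polynomial factors of Theorem 5, the following are achievable with probability at least $1-\delta$.*

*(a) Under classification noise $\eta$ and nasty noise $\beta$, error $O\big(\frac{\beta}{t\tau(1-2\eta)}\big)+\varepsilon$ in time $(2q)^{O(t)}$.*

*(b) In the agnostic model, error $O\big(\frac{\mathrm{opt}}{t\tau}\big)+\varepsilon$ in time $(2q)^{O(t)}$.*

*(c) In the agnostic model, error $\mathrm{opt}+\varepsilon$ in time $(2q)^{O(\log^2(2/\varepsilon)/\tau)}$.*

**Proof:** Here $\gamma=\tau/3$. Part (a) is Lemma 7 with $\theta=\varepsilon(1-2\eta_b)\Gamma/(13\Lambda)$.

For (b), let $f$ attain $\mathrm{opt}$, and take $\theta=\varepsilon\Gamma/(13\Lambda)$. An agnostic sample is a corrupted sample for $f$ with $\rho=1$, and $\hat\beta\le\mathrm{opt}+\theta$ with probability at least $1-\delta/3$. Apply Lemma 7, and add $\mathrm{opt}$ for the disagreement between $f$ and the labels.

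For (c), run the learner of Theorem 8 with $\xi=\varepsilon/11$. By (6), the empirical error of $h$ exceeds that of $f$ by at most $17\xi/2$. With probability at least $1-\delta/3$, the empirical errors of $f$ and of every possible $h$ are within $\xi$ of their true errors. The error of $h$ is then at most $\mathrm{opt}+21\xi/2\le\mathrm{opt}+\varepsilon$. □
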